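# The Cost of Feedback in Frequent Itemset Mining over Multi-Transaction Streams

Claude

*Autonomous unpublished manuscript*

In a multi-transaction stream, the items of one user arrive in many transactions, and an itemset is counted once for each user who has accumulated all of it. If every user has at most $\Delta$ items, a hash-based sample of users solves $\epsilon$-close frequent itemset mining (FIM) at support $\theta$ in $\tilde O(\Delta^2/(\epsilon^2\theta))$ bits. This guarantee assumes that the stream does not react to the mined itemsets. We determine the memory needed when later transactions may depend on them arbitrarily. Up to logarithmic factors it is $\Delta^{5/2}/(\epsilon^2\theta)$ bits, provided that $\theta\le 1/3$, that $1/\mathrm{poly}(\Delta)\le\epsilon\le10^{-3}$, and that enough items and transactions are allowed. The lower bound applies to every algorithm. The upper bound holds for all parameters and comes from a downward-closed frequency estimator. It counts the memory kept between transactions, and the estimator takes exponential time. The extra factor $\sqrt\Delta$ arises only when feedback and repeated keys occur together. A polynomial gap remains when itemsets are restricted to a sufficiently large constant length.

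CCS Concepts: • **Theory of computation → Streaming models**; • **Information systems → Data stream mining**

Additional Key Words and Phrases: Multi-transaction stream, frequent itemset mining, adversarial robustness, space lower bound, downward closure

## 1 INTRODUCTION

Purchases, check-ins and reviews reach a service one transaction at a time, while the patterns of interest describe whole users. Wang, Cong, Zhang, Hai and Ye [27] formalized this setting as the *multi-transaction stream*. Their k-Minimum Value (KMV) synopsis follows the keys with the smallest hash values and mines the merged transactions of those keys. They motivate it by recommendation and by resistance to bots and fake orders.

In both applications the stream reacts to the output. Customers buy what is recommended, and a bot operator can watch which itemsets become popular. The analysis of a hash-based synopsis, however, fixes the stream before the hash function is drawn.

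When every key occurs once, this assumption is harmless. Each transaction is sampled with a fresh coin after its content is fixed, so sampling tolerates feedback [3]. In a multi-transaction stream, the decision to follow a key is made first and the content of the key is chosen afterwards. The outputs may reveal which keys are followed, and later transactions may treat those keys differently.

One might hope that a better synopsis removes the problem at little cost, as happens for distinct counting [28]. We show that none does, and we find the cost. Let $l$ be the maximum length of the itemsets to be mined, so that $l=\Delta$ is unrestricted FIM. Table 1 gives the resulting picture.

Table 1. Space for $\epsilon$-Close FIM, in Bits

| | Stream fixed in advance | Stream reacts to the output |
|---|---|---|
| One transaction per key | $\tilde O(l\Delta/(\epsilon^2\theta))$ | $\tilde O(l\Delta/(\epsilon^2\theta))$ |
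| Many transactions per key | $\tilde O(l\Delta/(\epsilon^2\theta))$ | $\tilde\Theta(l\Delta^{3/2}/(\epsilon^2\theta))$ |

*The last entry is new. Its lower bound assumes $l\ge\log^2\Delta$ and the conditions of Theorem 1.*

We make three contributions.

(1) We prove that every algorithm that tolerates feedback needs $\tilde\Omega(l\Delta^{3/2-60/\sqrt l}/(\epsilon^2\theta))$ bits. This holds for $l$ above a constant, $\theta\le1/3$, $1/\mathrm{poly}(\Delta)\le\epsilon\le10^{-3}$, and sufficiently many items and transactions. Nothing is assumed about the form of the synopsis.

(2) We give a downward-closed estimator that tolerates feedback and keeps $\tilde O(l\Delta^{3/2}/(\epsilon^2\theta))$ bits, for all parameters. It is not time-efficient.

(3) In the range of (1), the two bounds match up to logarithmic factors in $l$, $\Delta$, $\epsilon$ and $\theta$ simultaneously once $l\ge\log^2\Delta$. For large constant $l$ they still separate adaptive streams from fixed ones polynomially.

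Section 2 reviews earlier work and Section 3 sets up the model. Section 4 proves the two bounds, and Section 5 concludes. The longer proofs of lemmas are in the appendices.

## 2 RELATED WORK

**Itemset frequency estimation.** The synopsis of [27] keeps $\tilde O(\Delta/(\epsilon^2\theta))$ keys with up to $\Delta$ items each. (Equation (9) there omits the factor $1/\theta$ that appears in its Lemmas 2 and 5.) For static databases, Liberty et al. [20] showed that sampling is essentially the smallest itemset frequency sketch in a wide range of parameters; see also [7, 23]. A static lower bound cannot exceed the size of a sample that is accurate for all itemsets. Ours exceeds that size polynomially.

**Adversarially robust streaming.** We use the model of Ben-Eliezer et al. [2]. Their sketch switching spends a fresh synopsis whenever the answer must be renewed. For FIM this can happen $\Omega(\Delta)$ times, which leads to space at least cubic in $\Delta$. Hassidim et al. [15] reduce the overhead to a square root for real-valued outputs. Attacks on broad classes of cardinality sketches are given in [8].

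Lower bounds against all algorithms are rarer. Kaplan et al. [18] gave the first separation between adaptive and fixed streams, for a problem whose definition contains a bounded-storage pseudorandom generator. Chakrabarti et al. [6] gave one for graph coloring. We follow the plan of [18], which hides a fingerprinting attack from an algorithm with small memory. Here the hiding must be done with ordinary transactions.

**Adaptive data analysis.** Our attack uses the scores and removals of interactive fingerprinting codes [24, 26] and the correlation identity of [9, 24]. Combining fingerprinting with reconstruction is due to Bun et al. [5], and Lyu and Talwar [21] prove the corresponding sample lower bound for adaptive queries. Our masks come from bounded indistinguishability [4]. Their Fourier analysis is in the style of [11], and our pairs of keys resemble the supersample of [25].

Our estimator builds on private multiplicative weights [14], individual charging [19] and the posterior argument of Jung et al. [17]. Private release with relative error is studied in [12]. The closest algorithm is that of Gribelyuk et al. [13], who introduced a hierarchy of samples with geometrically decreasing privacy parameters. It answers $k$ adaptive queries on a domain $\mathcal U$ with additive error $\alpha$ from $\alpha^{-2}\sqrt{\log|\mathcal U|}\,\mathrm{polylog}(k/\alpha)$ samples. We use such a hierarchy for the dependence on $\epsilon$. In FIM there are about $n^l$ queries and $\alpha=\epsilon\theta$, so their stated bound leaves an unspecified power of $l$ and a factor $\theta^{-2}$. We need linear dependence on both $l$ and $1/\theta$, for records that keep changing.

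## 3 PROBLEM DEFINITION AND PRELIMINARIES

Table 2 lists the global notation. Symbols introduced in Section 4.1 or 4.2 are local to that section and its appendices. We write $\log$ for $\log_2$, and $P(\phi)$ for the integral of a function $\phi$ under a measure $P$.

Table 2. Notation

| Notation | Meaning |
|---|---|
| $n$, $m$ | number of items; bound on the stream length and on key values |
| $\Delta$, $l$ | maximum number of items per key; maximum itemset length ($l\le\Delta\le n$) |
| $\theta,\epsilon,\delta$ | support threshold, closeness and failure probability, all in $(0,1)$ |
| $f_t(X)$ | support of itemset $X$ after $t$ transactions |
| $\zeta$, $\Lambda$ | $\epsilon\theta/100$ and $\log(2mn/(\epsilon\theta\delta))$ |
| $\tilde O,\tilde\Omega,\tilde\Theta$ | bounds up to factors polynomial in $\Lambda$ |

### 3.1 Problem Definition

A stream consists of at most $m$ transactions $\langle tid,Y\rangle$ with $tid\in[m]$ and $Y\subseteq[n]$. The *basket* of a key is the union of its transactions so far, and it never has more than $\Delta$ items. A transaction may repeat items already in the basket. The support $f_t(X)$ is the fraction of the keys seen by time $t$ whose baskets contain $X$.

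*Definition 1. $\epsilon$-Close Answer.* A collection of itemsets of length at most $l$ is $\epsilon$-close at time $t$ if it contains every such $X$ with $f_t(X)\ge\theta$ and no $X$ with $f_t(X)<(1-\epsilon)\theta$.

*Definition 2. Robust Algorithm.* An algorithm writes an answer after every transaction and cannot read its past answers. A computationally unbounded adversary chooses each transaction after seeing the earlier answers. The algorithm is *robust* with failure probability $\delta$ if, against every adversary, all its answers are $\epsilon$-close with probability at least $1-\delta$. Its *space* is the maximum number of bits kept between transactions.

Suppose that an estimator satisfies

$$|\hat f_t(X)-f_t(X)|\le \frac{\epsilon}{10}\max\{f_t(X),\theta\}\quad\text{for all } t \text{ and all } |X|\le l. \tag{1}$$

Then reporting the itemsets with $\hat f_t(X)\ge(1-\epsilon/2)\theta$ gives $\epsilon$-close answers.

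**Example 1.** *A key first receives one of the items $a,b$ at random, and later receives one of them again. It contains $\{a,b\}$ exactly when the second transaction is not a repeat. The sender can decide which case occurs. To an algorithm that has forgotten the first transaction, the two cases look the same.*

### 3.2 Preliminaries

Our building block is a KMV synopsis of size one that remembers its past. A *seed* is a hash function from the family $\Omega$ specified in Appendix A, and $U$ is the uniform distribution on $\Omega$. A seed follows the key with the smallest hash value so far, with ties going to the earlier key. A key that is followed has been followed since its first transaction, so its basket is known.

*Definition 3. History.* The history of a seed is a list of time-stamped records. A *reset* record is appended when the followed key changes, and an *item* record is appended for each new item of the followed key. The list is frozen if it reaches a fixed length $O(\Delta\Lambda^2)$. Let $\mathcal H$ be the set of all lists within this length that have nondecreasing stamps. For $x\in\mathcal H$, consider the records with stamps at most $t$. Let $q_{X,t}(x)=1$ if every item of $X$ occurs after the last reset among them, and let $q_{X,t}(x)=0$ otherwise.

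Given a stream, we regard a function on $\mathcal H$ as a function on $\Omega$ by evaluating it on the history of each seed.

**Lemma 1.** *A seed with its followed key and history takes $\tilde O(\Delta)$ bits, and $\ln|\mathcal H|=\tilde O(\Delta)$. For every stream, time $t$ and itemset $X$, we have $|U(q_{X,t})-f_t(X)|\le\zeta$.*

The proof is in Appendix A. The lemma concerns the whole family $\Omega$, so it also holds for a stream produced adaptively. The first three entries of Table 1 follow by the arguments of [27] and [3], which we recall.

**Proposition 1.** *If the stream is fixed in advance, or if no key occurs twice, then $\tilde O(l\Delta/(\epsilon^2\theta))$ bits suffice to achieve (1) with probability $1-\delta$.*

*Proof.* Let $K$ be a large constant times $l\Lambda/(\epsilon^2\theta)$. For a fixed stream, average $q_{X,t}$ over $K$ independent seeds. Lemma 1, the Chernoff bound and a union bound give (1).

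If keys are distinct, keep transaction $i$ with probability $\min\{1,K/i\}$ and weight it by the inverse of that probability. Up to time $t$, the error in the count of $X$ is a martingale with increments at most $t/K$ in absolute value. Its predictable variance is at most $Ft/K$, where $F$ is the true count. For each $t$, $X$ and value of $F$, Freedman's inequality [10] bounds the probability that the count is $F$ and (1) fails by $2e^{-\epsilon^2\theta K/300}$. Take a union bound. The sample can be capped at $O(K\log 2m)$ transactions by the Chernoff bound. □

## 4 ITEMSET MINING UNDER FEEDBACK

We first show that every synopsis of the size in Proposition 1 can be defeated (Section 4.1). We then construct a robust estimator (Section 4.2) and combine the two results (Section 4.3).

### 4.1 A Limitation of Every Synopsis

**Theorem 1.** *For every integer $C\ge1$ there are constants $c_0,l_0>0$ such that the following holds. Let*

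$$l_0\le l\le\Delta,\quad \Delta^{-C}\le\epsilon\le10^{-3},\quad \theta\le\tfrac13,\quad n\ge\Delta+\tfrac1\theta,\quad m\ge\tfrac{\Delta^3}{\epsilon^2\theta}.$$

*Every robust algorithm with failure probability $1/10$ has space at least*

$$c_0\,\frac{l\,\Delta^{3/2-60/\sqrt l}}{\epsilon^2\theta\log^7\Delta}.$$

*This holds even if the algorithm has free access to the time and to an unlimited secret random string.*

The adversary first gives each key a random *pad* of items. In each later round it completes a block of pad items for some keys, in the manner of Example 1. The algorithm can tell whether a key was completed only if it remembers much about that key's pad. Accurate answers must therefore correlate with the remembered keys. The adversary detects those keys and stops using them, so the algorithm has to remember a constant fraction of all keys.

#### 4.1.1 The Hard Stream

Constants may depend on $C$. Taking $l_0$ large makes both $l$ and $\Delta$ large. Put

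$$k=\min\{\lfloor l/8\rfloor,\lceil\log^2\Delta\rceil\},\quad r=\lceil\sqrt{k/6}\,\rceil,\quad T=\Big\lfloor\frac{\Delta}{16k}\Big\rfloor,\quad d=2kT,\quad \tau=\frac{T\Delta^{-8/r}}{32k^2}.$$

We may assume $r\ge16$ and hence $\tau\ge\Delta^{1/3}$.

**Lemma 2.** *There are distributions $E_{+1},E_{-1}$ on $\{0,1\}^k$ with $E_{+1}(0^k)=1/2$ and $E_{-1}(0^k)=0$, under which every parity of fewer than $r$ bits has the same expectation.*

*Proof.* A polynomial within $1/3$ of the indicator of $0^k$ on $\{0,1\}^k$ has degree at least $\sqrt{k/6}$ [22]. By linear programming duality, there is $\psi$ with $\|\psi\|_1=1$ and $\psi(0^k)\ge1/3$ that is orthogonal to all polynomials of degree below $r$. Its doubled positive and negative parts $2\psi^+$ and $2\psi^-$ are distributions that agree on these polynomials. Let $E_{-1}=2\psi^-$, and let $E_{+1}$ be the mixture of the two that has mass $1/2$ at $0^k$. □

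Let $\kappa=16C$ and $w=\lfloor(1000\epsilon)^{-2/\kappa}/12\rfloor$. If this gives $w=0$, use $\kappa=0$ and $w=1$ instead. In both cases

$$w\le\Delta^{1/8},\qquad (12w)^{\kappa/2}\epsilon\le10^{-3},\qquad w^\kappa=\Omega(\epsilon^{-2}). \tag{2}$$

Set $V=\lfloor l/4\rfloor$, $G=Vw^\kappa$, $N_0=\lfloor\sqrt T\rfloor$ and $N_1=2GN_0$. Let $\Sigma$ be a 4-wise independent family of $O(w^4)$ functions from $[w]$ to $\{\pm1\}$.

**Keys.** There are $\lfloor1/(3\theta)\rfloor$ *markets*. Each market has $G$ *groups*, indexed by $g=(g_0,\dots,g_\kappa)\in[V]\times[w]^\kappa$, and each group has $N_0$ pairs of *regular* keys. A market also has *ballast* keys, in classes of sizes $1,2,4,\dots,2^{\lfloor\log N_1\rfloor}$. It thus has at most $3N_1$ keys. Filler keys bring the total to $N=\lfloor N_1/\theta\rfloor$. Let $P$ be the total number of pairs.

**Items.** The initial baskets are as follows.

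- *Markers.* Each market has one item, held by exactly its keys.
- *Pad items.* These are the pairs $(z,b)\in[d]\times\{0,1\}$. A regular key $u$ draws an independent uniform pad $x_u\in\{0,1\}^d$ and holds $(z,x_u[z])$ for every $z$. The positions $[d]$ are split into $k$ segments of length $2T$.
- *Address items.* For each $a\in[V]$, one item is held by the groups with $g_0\ne a$. For each $i\in[\kappa]$, $\sigma\in\Sigma$ and $b\in\{\pm1\}$, one item is held by the groups with $\sigma(g_i)=b$.
- *Calibration items.* Split the ballast classes into $O(1)$ batches of at most $\frac12\log\Delta$ classes, which is possible since $N_1\le\Delta^{2C+2}$. For each subset of each batch, one item is held by all regular and ballast keys except those in the classes of that subset.

Ballast keys hold all pad and address items. A filler key holds one arbitrary pad item. All items except the markers are shared by the markets, and there are at most $\Delta/2+O(\sqrt\Delta)<\Delta$ of them. The bounds on the basket size and on $n$ are therefore respected.

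Algorithm 1 gives the adversary. It sends at most $N(T+1)\le m$ transactions.

---

**ALGORITHM 1:** Adversary

1. Send the initial basket of every key as one transaction, in a fixed order.
2. Choose one *active* key in each pair, uniformly and independently. Each active key $u$ starts *live*, with score $s_u=0$.
3. For rounds $t=1,\dots,T$:
   - (a) Choose a uniformly random unused position $z_i$ in each segment $i$. Let $Z$ be the block of $2k$ items $(z_i,0),(z_i,1)$.
   - (b) For every group $g$ of every market, draw $p_g$ uniformly from $[-1,1]$. For each active $u$ in $g$, independently draw $c_u\in\{\pm1\}$ with mean $p_g$, and then $e_u\sim E_{c_u}$.
   - (c) For each live $u$, in a fixed order, send $\langle u,\{(z_i,\,1\oplus x_u[z_i]\oplus e_u[i]):i\in[k]\}\rangle$.
   - (d) Decode the current answer into $\hat\varphi$ by Lemma 3. Let $\hat p_g$ be $4\hat\varphi_g-1$ clipped to $[-1,1]$.
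   - (e) For each live $u$ in each group $g$, add $\hat p_g(c_u-p_g)$ to $s_u$. If $s_u>11\sqrt T$, then $u$ is *removed* and is never live again.

---

A live key comes to contain $Z$ exactly when $e_u=0^k$, which has probability $(1+p_g)/4$. No other regular key contains $Z$. Let $\varphi_g$ be the number of keys of group $g$ that contain $Z$, divided by $N_0$.

**Lemma 3.** *From $Z$ and the answer alone one can compute a vector $\hat\varphi$ with the following property. If the answer is $\epsilon$-close, then the average of $|\hat\varphi_g-\varphi_g|$ over all groups is at most $0.016$.*

The proof is in Appendix B.

#### 4.1.2 Information Analysis

Let the algorithm have space $S$. By averaging, fix its random string so that it succeeds against Algorithm 1 with probability at least $9/10$. Let $M$ be its state after Step 1.

We index active keys by their pairs. For an active key $u$, let $W_u$ consist of $M$, the choices in Step 2, and the pads of all other active keys. Call $u$ *heavy* if the realized value of $x_u$ has conditional probability greater than $2^{\tau-d}$ given $W_u$. Otherwise call it *light*. The inactive keys are there to make the next lemma true (proof in Appendix C).

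**Lemma 4.** *The expected number of heavy keys is at most $(S+P)/\tau$.*

Fix $u$. Let $\mathcal F_t$ be generated by $W_u$, the event that $u$ is light, all draws in rounds before $t$, and the bits of $x_u$ at the positions used in those rounds. Let $\mathcal G_t$ add all draws of round $t$ except $(c_u,e_u)$, together with the masked string $(x_u[z_i]\oplus e_u[i])_{i\le k}$. Then $\mathcal F_t\subseteq\mathcal G_t\subseteq\mathcal F_{t+1}$, and the answer read in round $t$ is $\mathcal G_t$-measurable.

**Lemma 5.** *In every round, $\mathbb E\big[\mathbf 1_{\{u\text{ light}\}}\,|\mathbb E[c_u\mid\mathcal G_t]-p_g|\big]\le2\Delta^{-2}$, where $g$ is the group of $u$.*

The proof is in Appendix D.

#### 4.1.3 Proof of Theorem 1

Suppose that the expected fraction of active keys that are heavy is at most $1/400$. We bound the average final score from both sides.

**(i) Upper bound.** Write the final score as $s_u=s'_u+s''_u$. Here $s'_u$ sums $\hat p_g(c_u-\mathbb E[c_u\mid\mathcal G_t])$ over the rounds in which $u$ is live. Its terms are martingale differences with conditional variance at most 1, and lightness is $\mathcal F_1$-measurable. Together with Lemma 5, this gives

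$$\mathbb E[\mathbf 1_{\{u\text{ light}\}}s'_u]=0,\qquad \mathbb E[(s'_u)^2]\le T,\qquad \mathbb E[\mathbf 1_{\{u\text{ light}\}}|s''_u|]\le2/\Delta.$$

A removed key has $s'_u>10\sqrt T$ or $s''_u>\sqrt T$. So $u$ is both light and removed with probability at most $1/100+2/\Delta$. Including the heavy keys, the expected fraction of removed keys is at most $0.02$.

No score exceeds $11\sqrt T+2$. Hence

$$\frac1P\sum_u\mathbb E s_u\le\frac{11\sqrt T+2}{400}+\frac2\Delta<\frac{\sqrt T}{25}. \tag{3}$$

**(ii) Lower bound.** Fix a round and a group $g$. Condition on the pads, the past, $Z$, and the draws of the other groups. The answer then depends on $p_g$ only through the bits $c_u$ of the live keys of $g$. Thus $F(p)=\mathbb E[\hat p_g\mid p_g=p]$ is a polynomial. Since $\frac{\partial}{\partial p}\ln\frac{1+cp}2=\frac{c-p}{1-p^2}$ for $c=\pm1$, integration by parts gives

$$\mathbb E\Big[\hat p_g\sum_{\text{live }u\in g}(c_u-p_g)\Big]=\mathbb E[(1-p_g^2)F'(p_g)]=2\,\mathbb E[p_g\hat p_g]. \tag{4}$$

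If a fraction $\beta$ of the active keys of $g$ has been removed, then given $p_g$ the variable $4\varphi_g$ has mean $(1+p_g)(1-\beta)$ and standard deviation at most $2/\sqrt{N_0}$. We always have

$$|\hat p_g-p_g|\le\min\{2,\ 4|\hat\varphi_g-\varphi_g|+|4\varphi_g-1-p_g|\}.$$

Use the first bound when the algorithm fails, and the second with Lemma 3 otherwise. The average of $\mathbb E|\hat p_g-p_g|$ over all groups is then at most

$$2\cdot0.1+4\cdot0.016+2\cdot0.02+2/\sqrt{N_0}\le0.31.$$

Since $\mathbb E[p_g\hat p_g]\ge\frac13-\mathbb E|\hat p_g-p_g|$, the average of $\mathbb E[p_g\hat p_g]$ is at least $1/50$. Summing (4) over the $T$ rounds and the $P/N_0$ groups yields

$$\frac1P\sum_u\mathbb Es_u\ge\frac{T}{25N_0}\ge\frac{\sqrt T}{25},$$

which contradicts (3).

The expected number of heavy keys therefore exceeds $P/400$. By Lemma 4 and (2),

$$S\ge P\Big(\frac\tau{400}-1\Big)=\Omega\Big(\frac{l\,\Delta^{3/2-8/r}}{\epsilon^2\theta\,k^{7/2}}\Big).$$

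Here $k^{7/2}=O(\log^7\Delta)$. If $k=\lfloor l/8\rfloor$, then $8/r\le60/\sqrt l$. Otherwise $\Delta^{8/r}=O(1)$. □

### 4.2 A Robust Itemset Frequency Estimator

**Theorem 2.** *For all parameters, there is an estimator with space $\tilde O(l\Delta^{3/2}/(\epsilon^2\theta))$ that satisfies (1) with probability at least $1-\delta$ against every adversary. It is downward closed: $X\subseteq X'$ implies $\hat f_t(X)\ge\hat f_t(X')$. The space includes all stored randomness.*

The estimator answers from a public measure on histories. Secret samples of seeds are used only to test that measure, and a failed test triggers a multiplicative correction. We model histories because a basket changes over time, whereas a history is only extended. A correction made earlier therefore stays valid.

The samples are arranged in *levels* and *towers*. Each level corrects the bias that feedback has induced in the level below, as in [13]. A seed that takes part in too many corrections moves on to the next tower. We will show that each tower passes on at most about half of its seeds, which gives the linear dependence on $1/\theta$.

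#### 4.2.1 The Synopsis

Set

$$L=\lceil\log(100/\epsilon)\rceil,\quad J=\lceil\log(1/\zeta)\rceil,\quad \alpha=\frac{\epsilon}{700LJ},\quad \beta=\frac{\delta\alpha\theta}{6LJ},\quad b=\ln\frac{|\mathcal H|}{\zeta}.$$

For levels $i\in[L]$, set

$$\rho_i=\frac{2^{-i}}3,\qquad \Gamma_1=2b,\qquad \Gamma_i=12\rho_i^2\ \ (i\ge2),\qquad B_i=\Big\lceil\frac{192L\Gamma_i}{\alpha^2}\Big\rceil.$$

Finally, let $H=\lceil LJB_1/\theta\rceil$, $Q=2LJ(n+1)^l(m+H+1)$, and

$$\eta=\min_i\frac{\rho_i}{8\sqrt{B_i}\,\ln(e/\beta)},\qquad K=\Big\lceil\frac{\ln(Q/\beta)}{\eta\alpha\theta}\Big\rceil.$$

Let $\mu$ be the uniform measure on $\mathcal H$ with total mass $\zeta$. For each level $i\in[L]$ and tower $j\in[J]$ we have:

- a sample of $K$ independent seeds, with empirical distribution $S_{ij}$;
- a weight function $h_{ij}$ on $\mathcal H$, initially 1;
- a counter function $c_{ij}$ on $\mathcal H$, initially 0.

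A history is *retired from tower $j$* once $c_{ij}\ge B_i$ for some $i$. Let $A_j$ be the current indicator that $j$ is the first tower from which the history is not retired.

---

**ALGORITHM 2:** Processing Transaction $t$

1. Update the histories of all sampled seeds.
2. For each $X$ with $|X|\le l$ and each $j\in[J]$:
   - (a) Let $q=q_{X,t}A_j$, let $\phi_i=q\prod_{i'>i}h_{i'j}$ for $0\le i\le L$, and let $a=\mu(\phi_0)$.
   - (b) For $i=1,\dots,L$ in order, and for both $\sigma\in\{\pm1\}$, perform a *test*. It raises an *alarm* with probability $1/(1+e^{-\eta Ky(S_{ij})})$, where
$$y(P)=\sigma\,(P(\phi_i)-a)-5i\alpha(a+\theta).$$
   - (c) At the first alarm, append $(t,X,j,i,\sigma)$ to a log. Multiply $h_{ij}$ by $e^{\sigma\alpha\phi_i/8}$, and if $i\ge2$, clip $\ln h_{ij}$ to $[-3\rho_i,3\rho_i]$. Add $q$ to $c_{ij}$. Halt with failure if the log has more than $H$ entries. Otherwise restart Step 2.
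3. After a complete scan without an alarm, output
$$\hat f_t(X)=\sum_{j=1}^J\mu\Big(q_{X,t}\,A_j\prod_{i=1}^Lh_{ij}\Big). \tag{5}$$

---

Every function used at time $t$ depends only on records with stamps at most $t$. It can be evaluated on the current history of a seed, and it has the same value on the final history. Since $\sum_{i\ge2}3\rho_i\le1/2$, we also have

$$e^{-1/2}q\le\phi_i\le2q\qquad(1\le i\le L). \tag{6}$$

**Space complexity.** We keep only the time, the seeds with their followed keys and histories, and the log. The log determines all weights and counters. Since $\rho_L\ge\alpha$, we have $B_i=O(L\Gamma_i/\alpha^2)$. Hence $1/\eta=\tilde O(\sqrt\Delta/\epsilon)$ and $K=\tilde O(l\sqrt\Delta/(\epsilon^2\theta))$. The $LJK$ seeds take $\tilde O(l\Delta^{3/2}/(\epsilon^2\theta))$ bits. The log has $\tilde O(\Delta/(\epsilon^2\theta))$ entries of $\tilde O(l)$ bits each.

**Time complexity.** A scan visits all itemsets and sums over $\mathcal H$, so it takes time exponential in $\tilde O(\Delta)$.

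#### 4.2.2 Downward Closure

If $X\subseteq X'$, then $q_{X,t}\ge q_{X',t}$. The other factors in (5) are nonnegative and do not depend on the itemset. Hence $\hat f_t(X)\ge\hat f_t(X')$.

#### 4.2.3 Error Analysis

We may assume that the adversary is deterministic. The *transcript* $\pi$ is the sequence of all test outcomes. It determines the stream, the history of every seed in $\Omega$, and every function used by the algorithm. A run has at most $Q$ tests. The next three lemmas are proved in Appendices E, F and G, and they also cover runs that halt.

**Lemma 6.** *Fix all samples and replace one seed of sample $(i,j)$. If $\Pr$ and $\Pr'$ are the two distributions of the transcript, then $\Pr[\mathcal E]\le e^{\rho_i}\Pr'[\mathcal E]+\beta$ for every event $\mathcal E$.*

**Lemma 7.** *With probability at least $1-\delta$ over $\pi$, there are measures $P_{ij}=w_{ij}U$ on $\Omega$, with $|\ln w_{ij}|\le\rho_i$, that have the following property. Every test of sample $(i,j)$ has $y(P_{ij})\ge-2\alpha\theta$ if it raised an alarm, and $y(P_{ij})\le2\alpha\theta$ if it did not.*

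Let $R_1=\Omega$, and let $R_{j+1}$ be the set of seeds retired from tower $j$ by the end of the run.

**Lemma 8.** *On the event of Lemma 7, for all $i$ and $j$,*

$$\sum_{\text{alarms of sample }(i,j)}\max\{U(q),\theta\}\le\frac{96\,\Gamma_i}{\alpha^2}\,(U(R_j)+\zeta).$$

*Proof of Theorem 2.* Assume the event of Lemma 7.

(i) *The algorithm does not halt.* By Lemma 8, each sample raises at most $192\Gamma_i/(\alpha^2\theta)\le B_1/\theta$ alarms. The total is at most $H$.

(ii) *Few seeds leave the last tower.* The final value of $U(c_{ij})$ is the sum of $U(q)$ over the alarms of sample $(i,j)$. Markov's inequality and Lemma 8 give

$$U(R_{j+1})\le\sum_{i=1}^L\frac{U(c_{ij})}{B_i}\le\frac{U(R_j)+\zeta}2.$$

Hence $U(R_{J+1})\le2^{-J}+\zeta\le2\zeta$.

(iii) *The estimates are accurate.* Consider the last scan at time $t$. Write $f=f_t(X)$ and $\hat f=\hat f_t(X)=\sum_ja_j$, where $a_j$ is the value of $a$ for $(X,j)$. Neither test at level $L$ raised an alarm, so

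$$|P_{Lj}(q_{X,t}A_j)-a_j|\le7L\alpha(a_j+\theta)=\frac{\epsilon(a_j+\theta)}{100J}.$$

We have $|w_{Lj}-1|\le\epsilon/100$, and $\sum_jA_j=1$ outside $R_{J+1}$. Therefore

$$\Big|\sum_jP_{Lj}(q_{X,t}A_j)-U(q_{X,t})\Big|\le\frac\epsilon{100}U(q_{X,t})+2\zeta.$$

With Lemma 1, these bounds give $|\hat f-f|\le\frac\epsilon{100}(\hat f+f+5\theta)$. Substituting $\hat f\le f+|\hat f-f|$ yields (1). □

### 4.3 Consequences for $\epsilon$-Close Frequent Itemset Mining

Thresholding (5) at $(1-\epsilon/2)\theta$ gives a robust FIM algorithm whose answers are closed under taking subsets.

**Corollary 1.** *Assume the conditions of Theorem 1 and $l\ge\log^2\Delta$. The optimal space of robust $\epsilon$-close FIM with failure probability $1/10$ is $\tilde\Theta(l\Delta^{3/2}/(\epsilon^2\theta))$. For unrestricted itemsets it is $\tilde\Theta(\Delta^{5/2}/(\epsilon^2\theta))$.*

*Proof.* Here $\Delta^{60/\sqrt l}=O(1)$, so Theorems 1 and 2 match. □

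**Corollary 2.** *Fix $\epsilon=10^{-3}$, $\theta=1/3$, $\delta=1/10$ and $\gamma>0$. There is a constant $l$ such that robust FIM needs $\Omega(\Delta^{3/2-\gamma})$ bits on multi-transaction streams with $O(\Delta)$ items and $O(\Delta^3)$ transactions. If the stream is fixed in advance or no key occurs twice, then $\Delta\,\mathrm{polylog}\,\Delta$ bits suffice.*

*Proof.* Take $C=1$ and $l>\max\{l_0,(60/\gamma)^2\}$ in Theorem 1, and apply Proposition 1. □

## 5 CONCLUSIONS

Sampling handles repeated keys, and it handles feedback, within the same space bound. When both are present and the parameters are as in Corollary 1, every algorithm needs a further factor of $\sqrt\Delta$, up to logarithms. A downward-closed estimator attains this bound.

The results are asymptotic and their constants are large. We leave open the optimal space for very short itemsets such as pairs, and whether the upper bound can be reached in reasonable time. Our hard stream repeats items within a key, so the case without such repeats also remains open.

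## APPENDICES

## A PROOF OF LEMMA 1

We use two published facts.

- Indyk [16]: for a suitable constant $c$, any $c\log(1/\gamma)$-wise independent family of maps $[R]\to[R]$ has the following property. In a set of $N\le\gamma R/c$ keys, each key is the unique minimum with probability at least $(1-\gamma)/N$.
- Bellare and Rompel [1]: if $Y$ is a sum of $k$-wise independent $[0,1]$ variables and $k\ge4$ is even, then $\Pr[|Y-\mathbb EY|\ge A]\le8((k\,\mathbb EY+k^2)/A^2)^{k/2}$.

Take $\gamma=\zeta/2$, and let $R=\Theta(m/\zeta)$ and $k=\Theta(\Lambda)$ be sufficiently large powers of two. Let $\Omega$ consist of the polynomials of degree below $k$ over the field with $R$ elements.

Fix a stream. The followed key contains $X$ with probability at least $(1-\gamma)f_t(X)$, and fails to contain it with probability at least $(1-\gamma)(1-f_t(X))$. The first probability is thus within $\zeta/2$ of $f_t(X)$.

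It remains to bound the probability of freezing. Order the keys by first appearance. For each $2^a\ge8k$ below the number of keys, call a hash value *low* if it lies in the lowest $8k/2^a$ fraction of the range. Except with probability $16\cdot2^{-k}$, one of the first $2^a$ keys is low and at most $16k$ of the next $2^a$ keys are low. (If fewer keys remain, pad the list with unused field elements.) The followed key then changes at most $16k$ times among the latter keys.

By a union bound, there are $O(\Lambda^2)$ changes in total, except with probability $\zeta/2$. Each followed key contributes at most $\Delta+1$ records of $O(\Lambda)$ bits. A length limit of $O(\Delta\Lambda^2)$ therefore gives all the claims. □

## B PROOF OF LEMMA 3

Fix a market. A *box* is a set of groups of the form

$$\mathcal B=\{g:\ g_0\in A,\ \sigma_i(g_i)=b_i\text{ for all }i\in[\kappa]\},$$

where $A\subseteq[V]$, $\sigma_i\in\Sigma$ and $b_i\in\{\pm1\}$. At most $V+\kappa$ address items select exactly the groups of $\mathcal B$. For each $y\in\{0,\dots,N_1\}$, one calibration item per batch selects exactly $y$ ballast keys.

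Combine these items with the marker and with $Z$. The resulting itemset has length at most $l/2+O(1)\le l$. It is contained in exactly $F+y$ baskets, where $F=N_0\sum_{g\in\mathcal B}\varphi_g$.

Suppose that the answer is $\epsilon$-close, and note that $N_1-1<\theta N\le N_1$. The itemset with $y=N_1-F$ is reported. The least reported value $y^*$ satisfies $F+y^*\ge(1-\epsilon)\theta N$. Hence

$$|N_1-y^*-F|\le\epsilon N_1+1\le2\epsilon N_1,$$

where $\epsilon N_1\ge1$ follows from (2) for large $\Delta$. The answer thus gives every box sum of $\varphi$ to within $4\epsilon G$.

By a fixed rule, choose $\hat\varphi\in[0,1]^G$ that agrees with all these estimates to within $4\epsilon G$. If an estimate is undefined or there is no such vector, take $\hat\varphi=0$. For an $\epsilon$-close answer, every box sum of $v=\hat\varphi-\varphi$ is at most $8\epsilon G$ in absolute value.

Let $v_a$ be the part of $v$ with $g_0=a$. Draw $\sigma_1,\dots,\sigma_\kappa$ independently from $\Sigma$, and put $Y_a=\langle v_a,\sigma_1\otimes\dots\otimes\sigma_\kappa\rangle$. For each draw, $\sum_a|Y_a|$ is a signed sum of $2^{\kappa+1}$ box sums, so it is at most $16\cdot2^\kappa\epsilon G$.

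We have $\mathbb EY_a^2=\|v_a\|_2^2$ and $\mathbb EY_a^4\le3^\kappa\|v_a\|_2^4$. The second bound follows by induction on $\kappa$ from $\mathbb E_\sigma(\sum_j\sigma(j)\xi_j)^4\le3(\sum_j\xi_j^2)^2$ and the Cauchy–Schwarz inequality. Hölder's inequality now gives $\mathbb E|Y_a|\ge3^{-\kappa/2}\|v_a\|_2$. By (2),

$$\|v\|_1\le w^{\kappa/2}\sum_a\|v_a\|_2\le16(12w)^{\kappa/2}\epsilon G\le0.016\,G.$$

Apply this to every market. □

## C PROOF OF LEMMA 4

Let $A$ denote the choices in Step 2. Let $x=(x_u)$ be the pads of the active keys and $x'=(x'_u)$ the pads of their partners. Put $I_u=I(x_u;M\mid A,x_{-u})$.

Reversing the choice in one pair preserves the joint distribution. It exchanges $x_u$ with $x'_u$ and leaves $M$ and $x_{-u}$ unchanged. Moreover, $x'_u$ is independent of $(A,x)$. Thus

$$I_u=I(x'_u;M\mid A,x_{-u})\le I(x'_u;M\mid A,x).$$

The pads $x'_u$ are independent given $(A,x)$, so $\sum_uI_u\le I(x';M\mid A,x)\le S$.

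Let $\iota_u=\log(2^d\Pr[x_u\mid W_u])$, evaluated at the realized pad. Its expectation is $I_u$. Its negative part has expectation at most 1, because $\xi\log(1/\xi)\le1$ on $[0,1]$. By Markov's inequality, $\Pr[\iota_u>\tau]\le(I_u+1)/\tau$. Sum over $u$. □

## D PROOF OF LEMMA 5

The draws in Steps 3(a) and 3(b) are independent of the pads and of Step 2. Fix $W_u$ and the draws before round $t$. The event that $u$ is light splits into at most $2^{k(t-1)}$ atoms of $\mathcal F_t$, one for each value of the used bits.

The atoms of conditional probability below $2^{-k(t-1)-\tau}$ have total probability at most $2^{-\tau}$. Fix any other atom, and let $\nu$ be the law of the unused bits of $x_u$ on it. Every pad in the atom had probability at most $2^{\tau-d}$ given $W_u$. Hence $\nu$ is pointwise at most $2^{2\tau}$ times the uniform distribution.

Fix the positions $z=(z_1,\dots,z_k)$ and the value $p_g$. Let $\nu_z$ be the marginal of $\nu$ on these positions. For $I\subseteq[k]$, put $\hat\nu_z(I)=\mathbb E_{x\sim\nu}(-1)^{\sum_{i\in I}x[z_i]}$. The draws of the other keys are conditionally independent of $(x_u,c_u,e_u)$. For each value $y$ of the masked string,

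$$\mathbb E[(c_u-p_g)\mathbf 1_{\{\text{masked string}=y\}}]=\frac{1-p_g^2}2\,\big(\nu_z*(E_{+1}-E_{-1})\big)(y),$$

where $*$ is convolution on $\{0,1\}^k$. Sum the absolute values over $y$. The Cauchy–Schwarz inequality, Parseval's identity and Lemma 2 give, under this conditioning,

$$\mathbb E\,|\mathbb E[c_u\mid\mathcal G_t]-p_g|\le\Big(\sum_{|I|\ge r}\hat\nu_z(I)^2\Big)^{1/2}. \tag{7}$$

We now average over $z$. Draw $x,x'$ independently from $\nu$. Let $\omega_i$ be the average of $(-1)^{x[j]+x'[j]}$ over the unused positions $j$ of segment $i$, of which there are at least $T$. Then

$$\mathbb E_z\,\hat\nu_z(I)^2=\mathbb E_{x,x'}\prod_{i\in I}\omega_i.$$

Let $\gamma=\Delta^{-4/r}/(2k)$, so that $\gamma^2T/2=4\tau$. For fixed $x'$ and uniform $x$, Hoeffding's inequality gives $\Pr[|\omega_i|>\gamma]\le2e^{-4\tau}$. Under $\nu$, some $|\omega_i|$ therefore exceeds $\gamma$ with probability at most $2k\,2^{2\tau}e^{-4\tau}\le2k\,2^{-2\tau}$. Consequently,

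$$\mathbb E_z\sum_{|I|\ge r}\hat\nu_z(I)^2\le\sum_{j\ge r}(k\gamma)^j+2^k\cdot2k\,2^{-2\tau}\le2\Delta^{-4}.$$

The last step uses $k\le\lceil\log^2\Delta\rceil$ and $\tau\ge\Delta^{1/3}$. By (7) and Jensen's inequality, the expectation in the lemma is at most $\sqrt2\,\Delta^{-2}+2\cdot2^{-\tau}\le2\Delta^{-2}$. □

## E PROOF OF LEMMA 6

Let $s$ be replaced by $s'$. Call a test *relevant* if it uses sample $(i,j)$ and has $q(s)=1$ or $q(s')=1$. Given the same transcript prefix, all other tests have the same distribution in both runs. A relevant alarm increments $c_{ij}(s)$ or $c_{ij}(s')$, and neither counter exceeds $B_i$. So every transcript has at most $2B_i$ relevant alarms.

Put $\lambda=\ln(e/\beta)/\rho_i\ge1$ and $\chi=3/(16B_i)$. Consider a relevant test with alarm indicator $Y$ and alarm probability $p$ in the first run. By (6), the log-odds in the two runs differ by some $\kappa$ with $|\kappa|\le2\eta$. Thus $z=\lambda|\kappa|\le1/(4\sqrt{B_i})$. The likelihood ratio of the outcome is $\ell=e^{\kappa Y}(1-p+pe^{-\kappa})$, and

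$$\mathbb E[\ell^\lambda e^{-\chi Y}]\le\exp\Big(p\big[e^{\lambda\kappa-\chi}-1+\lambda(e^{-\kappa}-1)\big]\Big).$$

Let $v=\lambda\kappa-\lambda\kappa^2$, so that $|v|\le5z/4\le1/2$. Then

$$1-\lambda(e^{-\kappa}-1)\ge1+v\ge e^{v-v^2}\ge e^{\lambda\kappa-3z^2}\ge e^{\lambda\kappa-\chi}.$$

Hence $\mathbb E[\ell^\lambda e^{-\chi Y}]\le1$, and the product of these factors over the relevant tests is a supermartingale.

The likelihood ratio $\mathcal L$ of the whole transcript therefore satisfies $\mathbb E\mathcal L^\lambda\le e^{2B_i\chi}\le e$. Markov's inequality gives $\Pr[\mathcal L>e^{\rho_i}]\le e^{1-\lambda\rho_i}=\beta$, which implies the lemma. □

## F PROOF OF LEMMA 7

Fix $(i,j)$. Call a run *bad* if some test of this sample raises an alarm with $y(S_{ij})<-\alpha\theta$, or raises none with $y(S_{ij})>\alpha\theta$. A run is bad with probability at most $Qe^{-\eta K\alpha\theta}\le\beta$.

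Let $s_1$ be the first seed of the sample. Define its posterior density by

$$\tilde w(s)=\frac{\Pr[\pi\mid s_1=s]}{\Pr[\pi]},$$

and let $w$ be $\tilde w$ clipped to $[e^{-\rho_i},e^{\rho_i}]$. By averaging, the inequality of Lemma 6 holds in both directions between $\Pr[\,\cdot\mid s_1=s]$ and $\Pr[\,\cdot\,]$. Hence $\mathbb E_\pi|\tilde w(s)-w(s)|\le2\beta$ for every $s$. By Markov's inequality,

$$U(|\tilde w-w|)+\Pr[\text{bad}\mid\pi]\le\alpha\theta/2, \tag{8}$$

except with probability $6\beta/(\alpha\theta)=\delta/(LJ)$.

Fix a transcript satisfying (8), and a test of this sample in it. The function $\phi_i$ is determined by $\pi$ and takes values in $[0,2]$. The seeds of the sample play symmetric roles, so $\mathbb E[S_{ij}(\phi_i)\mid\pi]=U(\tilde w\phi_i)$. By (8),

$$\big|U(w\phi_i)-\mathbb E[S_{ij}(\phi_i)\mid\pi,\text{ not bad}]\big|\le\alpha\theta.$$

In every run that has transcript $\pi$ and is not bad, the test has $y(S_{ij})\ge-\alpha\theta$ if it raised an alarm, and $y(S_{ij})\le\alpha\theta$ otherwise. The quantity $y(P)$ is affine in $P(\phi_i)$ with slope $\pm1$. Thus $w_{ij}=w$ has the required property. Take a union bound over $(i,j)$. □

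## G PROOF OF LEMMA 8

Fix the transcript and a tower $j$, and drop the index $j$ from $h$, $w$ and $P$. Put $P_0=\mu$. The measures $P_i$ are now fixed for the whole run. Define

$$\Psi_i=P_i(\ln h_i)-P_{i-1}(h_i-1).$$

This potential starts at 0 and changes only at alarms of sample $(i,j)$.

**(i) Each alarm increases the potential.** Let $u=a+\theta$. By Lemma 7, an alarm gives $\sigma(P_i(\phi_i)-a)\ge(5i-2)\alpha u$. We also have

$$|P_{i-1}(\phi_{i-1})-a|\le(5i-3)\alpha u.$$

For $i\ge2$ this holds because both tests at level $i-1$ have just passed without an alarm. For $i=1$ the left side is zero. Hence

$$g:=\sigma\big(P_i(\phi_i)-P_{i-1}(\phi_{i-1})\big)\ge\alpha u.$$

Since $5L\alpha\le1$, it follows that $P_{i-1}(\phi_{i-1})\le2u\le2g/\alpha$ and $P_i(\phi_i)\le3g/\alpha$. By (6) and $w_i\ge e^{-1/6}$, we get $U(q)\le2P_i(\phi_i)\le6g/\alpha$.

Now use $h_i\phi_i=\phi_{i-1}$, the bound $\phi_i\le2$, and $e^\xi\le1+\xi+\xi^2$ for $|\xi|\le1$. The multiplicative step raises $\Psi_i$ by at least

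$$\frac{\alpha g}8-2\Big(\frac\alpha8\Big)^2P_{i-1}(\phi_{i-1})\ge\frac{\alpha g}{16}\ge\frac{\alpha^2}{96}\max\{U(q),\theta\}.$$

For $i\ge2$, the contribution of a seed to $\Psi_i$ is a concave function of $\ln h_i$. Its maximum is at $\ln(w_i/w_{i-1})\in[-3\rho_i,3\rho_i]$. Clipping to that interval therefore cannot lower $\Psi_i$.

**(ii) The potential is bounded.** A seed outside $R_j$ never has $A_j=1$, so its weight stays 1. For $i\ge2$, the inequality $h-1\ge\ln h$ gives

$$\Psi_i\le U\big((w_i-w_{i-1})\ln h_i\big)\le4\rho_i\cdot3\rho_i\cdot U(R_j)=\Gamma_iU(R_j).$$

For $i=1$, let $p(x)\le e^{1/6}$ be the $P_1$-mass of the seeds in $R_j$ whose final history is $x$. Maximizing over $h>0$ shows that

$$p(x)\ln h-\mu(x)h\le p(x)\ln\frac1{\mu(x)}=b\,p(x).$$

Summing over $x$ gives $\Psi_1\le e^{1/6}b\,U(R_j)+\zeta$.

In both cases $\Psi_i\le\Gamma_i(U(R_j)+\zeta)$. Comparing this bound with the increments in (i) proves the lemma. □
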